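# From One Draw to the Gibbs Classifier: Order-Optimal Bounds for Catoni's Posterior and an Exponential Separation at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oneto, Ridella and Anguita (2017) compared two upper bounds and concluded that a single draw from Catoni's posterior generalizes better than the Gibbs classifier. For the hard loss we determine, up to universal constants, the best distribution-free risk bound that is a nondecreasing function of the classifier's own empirical error. The result covers every sample size $n$, inverse temperature $\gamma$, failure probability $\delta\le1/20$ and number of draws. The optimal bounds for the two classifiers have the same order when $\gamma\le n$ or the empirical error is at least $1/n$. Otherwise the bound for the Gibbs classifier can be smaller by a factor exponential in $\gamma/n$, and its dependence on $\delta$ passes through the powers $\delta^{-1},\delta^{-1/2},\delta^{-1/3},\dots$

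## 1 Introduction

Catoni's posterior [2] weights a classifier $f$ by $e^{-\gamma\widehat L(f)}$, where $\widehat L$ is the empirical error on $n$ samples. One may draw from it once, which gives the differentially private algorithm called CDP in [1]. One may also draw again at each prediction, which gives the Gibbs classifier (CGC). For $\gamma$ of order $\sqrt n$ and zero empirical error, [1] obtains the rate $O(1/n)$ for CDP and contrasts it with the rate $O(\ln(n)/n)$ for CGC based on [3]. Deciding which classifier admits the better guarantee also requires lower bounds.

The factor $\ln n$ has since been removed [4, 5], in bounds that are vacuous for $\gamma\ge n$. The privacy arguments of [6, 7], applied with privacy level $2\gamma/n$, lead to the order $e^{2\gamma/n}(\widehat L+\ln(1/\delta)/n)$. The bounds of [2, 8, 9, 10] can remain informative at arbitrarily low temperature, but they need further information: prior volumes, empirical errors at higher temperatures, or the histogram of empirical errors over the class.

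In this paper we find how far bounds of the type studied in [1] can be improved. We consider the classifier that randomizes over $m$ independent draws, so that $m=1$ is CDP and $m=\infty$ is CGC. For the hard loss and $\delta\le1/20$, the best distribution-free bound that is nondecreasing in the empirical error $\widehat L$ has order

$$\min\left\{1,\ \frac1n\left[\theta e^{\gamma/n}+\min_{k\in\{1,2,\dots\}}k\left(\frac{1+\theta e^{k\gamma/n}}{\delta}\right)^{1/k}\right]\right\},\qquad \theta=n\widehat L+\frac1m .$$

The upper bound holds even if $\gamma$ is chosen from the sample. For $\gamma\le n$ the formula reduces to the familiar order $\widehat L+\ln(1/\delta)/n$. At low temperature it reverses the ranking of [1]. A single draw without training errors certifies only a risk of order $\min\{1,e^{\gamma/n}\ln(1/\delta)/n\}$, while CGC certifies $O(1/(n\delta))$ as soon as $\widehat L\le e^{-\gamma/n}/n$. We end with a simple learning problem in which this gap occurs.

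## 2 Exchangeability and Generalization

A *problem* consists of a distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$, a space $\mathcal F$ of classifiers, and a probability measure $\pi$ on $\mathcal F$ fixed before the data are seen. The hard loss $\ell(f,z)\in\{0,1\}$ indicates a misclassification and is assumed jointly measurable. For an i.i.d. sample $S=(z_1,\dots,z_n)$ we write

$$L(f)=\mathbb E_z\ell(f,z),\qquad H(f)=\sum_{i=1}^n\ell(f,z_i),\qquad \widehat L(f)=H(f)/n .$$

We use the conventions $0/0=0$, $0^0=1$ and $1/\infty=0$.

Our upper bounds rest on the following inequality. Its proof is a double counting over an enlarged sample, in the tradition of the leave-one-out argument of [11] and the sampling lemma of [12].

**Theorem 1.** *Let $t\ge1$ be an integer, let $g:\{0,1,\dots\}\to[0,\infty)$, and set $g^*(h)=\max_{0\le i\le t}g(h+i)$. In every problem,*

$$\binom{n+t}{t}\,\mathbb E\left[\frac{\int L(f)^t\,g(H(f)+t)\binom{H(f)+t}{t}^{-1}d\pi}{\int g^*(H(f))\,d\pi}\right]\le1 .$$

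*Proof.* Add $t$ independent samples to $S$, and let $H'(f)$ count the errors on all $n+t$ points. Since $H\le H'\le H+t$,

$$D':=\int g(H')\,d\pi\ \le\ D:=\int g^*(H)\,d\pi .$$

For each $I\subseteq\{1,\dots,n+t\}$ of size $t$, let $A_I$ be the integral of $g(H')/\binom{H'}{t}$ over the functions that misclassify every point indexed by $I$. A function contributes to exactly $\binom{H'(f)}{t}$ sets, so $\sum_IA_I\le D'$.

By exchangeability, all the ratios $A_I/D'$ have the same expectation. For $I_0=\{n+1,\dots,n+t\}$ this gives

$$\binom{n+t}{t}\mathbb E[A_{I_0}/D]\le\binom{n+t}{t}\mathbb E[A_{I_0}/D']\le1 .$$

The denominator $D$ depends only on $S$. Given $S$, a function $f$ misclassifies all the new points with probability $L(f)^t$, and then $H'(f)=H(f)+t$. Hence $\mathbb E[A_{I_0}\mid S]$ is the numerator in the statement. ∎

As in [10], let us divide $\mathcal F$ into shells of equal empirical error, with masses $N_j=\pi\{H=j\}$.

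**Corollary 1.** *For integers $j\ge0$ and $t\ge1$, the variable*

$$W_{j,t}=\frac{j!}{(j+t)!}\cdot\frac{\int_{\{H=j\}}(nL(f))^t\,d\pi}{N_j+\dots+N_{j+t}}$$

*satisfies $\mathbb E W_{j,t}\le1$.*

*Proof.* In Theorem 1 let $g$ be the indicator of $\{j+t\}$, and use $(n+1)\cdots(n+t)\ge n^t$. ∎

Note that no temperature appears in $W_{j,t}$. This will allow $\gamma$ to depend on the data.

## 3 Catoni's posterior with $m$ draws

For $\gamma\in[0,\infty)$ set $\lambda=\gamma/n$. Catoni's posterior is

$$\mathtt Q(df)=Z^{-1}e^{-\lambda H(f)}\pi(df),\qquad Z=\sum_je^{-\lambda j}N_j .$$

Given $S$, draw $F_1,\dots,F_m$ independently from $\mathtt Q$. The classifier $G_m$ labels each input with one of these functions, chosen uniformly. Thus $L(G_m)$ and $\widehat L(G_m)$ are the averages of $L(F_a)$ and $\widehat L(F_a)$. For $G_\infty$ the averages are taken under $\mathtt Q$. Then $G_1$ is CDP and $G_\infty$ is CGC.

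Our point of comparison is the following result.

**Theorem 2 ([1], Corollary 4).** *Let $\gamma=\frac12\sqrt{n\ln(3/\delta)}$. With probability at least $1-\delta$, $L(G_1)$ is at most the $(1-\delta^2/9)$-quantile of the Beta distribution with parameters $n\widehat L(G_1)+1$ and $n-n\widehat L(G_1)$.*

This bound, and the risk bound for CGC with which [1] compares it, are of the following type.

**Definition 1.** *Fix $n,\gamma,\delta$ and $m\in\{1,2,\dots,\infty\}$. A valid bound is a nondecreasing function $B:[0,1]\to[0,1]$ such that $\mathbb P\{L(G_m)>B(\widehat L(G_m))\}\le\delta$ in every problem. The probability is over the sample and the draws.*

For $\theta\ge0$ define the nondecreasing functions

$$\Phi(\theta)=\min_{k\in\{1,2,\dots\}}k\left(\frac{1+\theta e^{\lambda k}}{\delta}\right)^{1/k},\qquad\Psi(\theta)=e^\lambda\theta+\Phi(\theta).\tag{1}$$

We first prove the upper bound.

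**Theorem 3.** *Let $\delta\in(0,1)$ and $m\in\{1,2,\dots,\infty\}$, and let $\gamma\in[0,\infty)$ be any measurable function of $S$. In every problem, with probability at least $1-\delta$,*

$$L(G_m)\le\frac{16}{n}\,\Psi\!\left(n\widehat L(G_m)+\frac1m\right).$$

*Proof.* Put $\theta=n\widehat L(G_m)+1/m$ and $w=\mathtt Q\{H\ge1\}$. Define

$$X(f)=nL(f)\,\mathbf 1\{nL(f)>16e^\lambda H(f)\},$$

and let $\bar X$ be its average over the draws, or under $\mathtt Q$ if $m=\infty$. Since $nL\le16e^\lambda H+X$,

$$nL(G_m)\le16e^\lambda\theta+\bar X.\tag{2}$$

Fix an integer $k\ge1$. We bound the $k$-th posterior moment of $X$ one shell at a time. On $\{H=j\}$ we have $X^k\le(nL)^{j+k}/(16e^\lambda j)^j$. Also, because $N_i/Z=e^{\lambda i}\,\mathtt Q\{H=i\}$,

$$\frac1Z\sum_{i=j}^{2j+k}N_i\le1+we^{\lambda(2j+k)}\le e^{2\lambda j}(1+we^{\lambda k}).$$

The density of $\mathtt Q$ on this shell is $e^{-\lambda j}/Z$. Combining these facts,

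$$\int_{\{H=j\}}X^k\,d\mathtt Q\le(1+we^{\lambda k})\,c_{j,k}W_{j,j+k},\qquad c_{j,k}=\frac{(2j+k)!}{j!\,(16j)^j}.$$

Setting $U_k=\sum_jc_{j,k}W_{j,j+k}$, which does not depend on $\gamma$, we obtain

$$\int X^k\,d\mathtt Q\le(1+we^{\lambda k})\,U_k.\tag{3}$$

The multinomial probability $\frac{(2j+k)!}{j!\,j!\,k!}4^{-2j}2^{-k}$ is at most one, so $c_{j,k}\le2^kk!\,j!/j^j$. Moreover $j!/j^j\le2^{1-j}$ for $j\ge1$. Corollary 1 therefore gives

$$\mathbb EU_k\le3\cdot2^kk!\le(6k)^k.\tag{4}$$

Next we replace $w$ by the observed quantity $\theta$. We claim that

$$\mathbb E\left[\frac{\bar X^k}{1+\theta e^{\lambda k}}\ \middle|\ S\right]\le U_k.\tag{5}$$

For $m=\infty$ this follows from (3), Jensen's inequality and $\theta\ge w$.

For finite $m$, let $J_a$ count the indices $b\ne a$ with $H(F_b)\ge1$, so that $\theta\ge(J_a+1)/m$. Given $S$, the variable $J_a$ is Binomial$(m-1,w)$ and independent of $F_a$. If $w>0$, then

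$$\mathbb E\left[\frac m{J_a+1}\ \middle|\ S\right]=\frac{1-(1-w)^m}{w}\le\frac1w .$$

The function $x\mapsto x/(x+e^{\lambda k})$ is concave and increasing on $[0,\infty)$, hence

$$\mathbb E\left[\frac1{1+e^{\lambda k}(J_a+1)/m}\ \middle|\ S\right]\le\frac1{1+we^{\lambda k}} .$$

This also holds when $w=0$. Now $\bar X^k\le\frac1m\sum_aX(F_a)^k$, and conditional independence together with (3) proves (5).

By (4), (5) and Markov's inequality,

$$\mathbb P\left\{\bar X>12k\left(\frac{1+\theta e^{\lambda k}}\delta\right)^{1/k}\right\}\le2^{-k}\delta .$$

A union bound over $k$ gives $\bar X\le12\,\Phi(\theta)$ with probability at least $1-\delta$. Substituting in (2) completes the proof. ∎

To show that Theorem 3 is of the right order we use classifiers with independent errors, a binomial version of Derrida's random energy model [13]. In the main case, their number is tuned so that occasionally one of them fits the sample by chance while all its competitors receive very little posterior mass.

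**Theorem 4.** *Fix $n\ge1$, $\gamma\ge0$, $\eta\ge0$ and $0<\delta\le1/20$. There is a problem, with finitely many linear separators and uniform $\pi$, in which every classifier has the same risk*

$$p\ge\frac{\Psi(\eta)}{33n+\Psi(\eta)},$$

*and yet $\mathbb P\{n\widehat L(G_\infty)\le\eta\}>2\delta$.*

*Proof.* Set $v=\max\{e^\lambda\eta,\Phi(\eta)/32\}\ge\Psi(\eta)/33$ and $p=v/(n+v)$. Let $\mathcal X=\{-1,+1\}^M$ and $f_a(x)=x_a$ for $a=1,\dots,M$. The label is uniform, and each coordinate disagrees with it independently with probability $p$. The counts $H_a=H(f_a)$ are then independent Binomial$(n,p)$ variables, and

$$n\widehat L(G_\infty)=\frac{\sum_aH_ae^{-\lambda H_a}}{\sum_ae^{-\lambda H_a}}.\tag{6}$$

Suppose first that $v=e^\lambda\eta$, so that $\eta>0$. As $M\to\infty$, the ratio (6) converges almost surely to

$$\frac{npe^{-\lambda}}{1-p+pe^{-\lambda}}=\frac{n\eta}{n+\eta}<\eta .$$

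Any sufficiently large $M$ proves the claim.

Suppose now that $v=\Phi(\eta)/32$. Let $P_0=(1-p)^n$ and $M=\lceil4\delta/P_0\rceil$, so that $(M-1)P_0<4\delta\le MP_0$. Define $u(j)=\min\{1,je^{-\lambda j}/\eta\}$, except that $u(j)=1$ if $j=0$ or $\eta=0$. Consider the events

$$E_a=\Big\{H_a=0,\ \ \sum_{b\ne a}u(H_b)<1\Big\}.$$

They are disjoint because $u(0)=1$. On $E_a$ each $u(H_b)$ with $b\ne a$ is below one, so the numerator of (6) equals $\eta\sum_{b\ne a}u(H_b)\le\eta$. The denominator is at least one. Thus $E_a$ implies $n\widehat L(G_\infty)\le\eta$.

For $j\ge1$ we have

$$\mathbb P\{H_b=j\}=P_0\binom nj\Big(\frac vn\Big)^j\le P_0\frac{v^j}{j!}.$$

The definition of $\Phi$ gives $\delta v^j\le(j/32)^j(1+\eta e^{\lambda j})$. We also have $u(j)(1+\eta e^{\lambda j})\le1+j$ and $j^j/j!\le e^{j-1}$. Therefore

$$\begin{aligned}\mathbb E\sum_{b\ne a}u(H_b)&\le4\delta\Big(1+\sum_{j\ge1}\frac{v^j}{j!}u(j)\Big)\le\frac15+\frac4e\sum_{j\ge1}(j+1)\Big(\frac e{32}\Big)^j\\&=\frac15+\frac4e\Big[\Big(1-\frac e{32}\Big)^{-2}-1\Big]<\frac12 .\end{aligned}$$

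Markov's inequality and independence give $\mathbb P(E_a)>P_0/2$. The union of the $E_a$ thus has probability greater than $MP_0/2\ge2\delta$. ∎

The example yields a lower bound for every number of draws.

**Theorem 5.** *Fix $n\ge1$, $\gamma\ge0$, $0<\delta\le1/20$ and $m\in\{1,2,\dots,\infty\}$. Every valid bound satisfies, for all $r\in[0,1]$,*

$$B(r)\ge\frac{\Psi(nr+1/m)}{132n+\Psi(nr+1/m)} .$$

*Proof.* Let $\theta=nr+1/m$ and apply Theorem 4 with $\eta=\theta/4$. By (1), $\Psi(\theta)\le4\Psi(\eta)$, so $L(G_m)=p$ is at least the stated lower bound.

We show that $\mathbb P\{\widehat L(G_m)\le r\}>\delta$. For $m=\infty$ this is immediate. For finite $m$, put $\tau=\max\{nr,1/m\}\ge2\eta$. Given a sample with $n\widehat L(G_\infty)\le\eta$, Markov's inequality gives $n\widehat L(G_m)<\tau$ with probability at least $1/2$. Since $n\widehat L(G_m)$ is a multiple of $1/m$, this implies $\widehat L(G_m)\le r$. Such samples have probability greater than $2\delta$, which proves the claim.

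If $B(r)<p$, monotonicity makes the bound fail whenever $\widehat L(G_m)\le r$, contradicting its validity. ∎

Theorems 3 and 5 show that $\min\{1,16\Psi(nr+1/m)/n\}$ is a valid bound, and that no valid bound improves on it at any $r$ by more than a universal factor. We call its order the *optimal order*. Since $\Psi$ is nondecreasing, CGC is never worse than CDP in this sense. The main regimes are as follows.

**Corollary 2.** *Let $\delta\le1/20$. The optimal order at empirical error $r$ is $\min\{1,b\}$ in each of the following cases.*

*(i) If $m=1$, or $r\ge1/n$, or $\gamma\le n$, then*
$$b=e^{\gamma/n}\left(r+\frac{\ln(1/\delta)}n\right).$$

*(ii) If $nr+1/m=e^{-k\gamma/n}\le\delta$ for an integer $1\le k\le\ln(1/\delta)$, then*
$$b=\frac{k\,\delta^{-1/k}}n.$$

*(iii) If $r=0$ and $\delta=1/20$, then*
$$b=\frac{1+e^{\gamma/n}/m}n.$$

*Proof.* Write $\theta=nr+1/m$ and $d=\ln(1/\delta)>2$. The function $x\mapsto x\delta^{-1/x}$ decreases on $(0,d]$, and its minimum over $x>0$ is $ed$.

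(i) If $\theta\ge1$, then
$$e^\lambda(\theta+d)\le\Psi(\theta)\le7e^\lambda(\theta+d).$$
For the upper estimate take $k=\lceil\ln(2\theta/\delta)\rceil\le d+2\theta$ in (1). This covers $m=1$ and $r\ge1/n$. In the remaining case $\theta<1$ and $\lambda\le1$, and then $d\le\Psi(\theta)\le\Psi(1)\le7e(1+d)$.

(ii) The $k$-th term of (1) gives $\Psi(\theta)\le1+2k\delta^{-1/k}$. A term of index $j\le k$ is at least $j\delta^{-1/j}\ge k\delta^{-1/k}$. Since $e^\lambda\ge\delta^{-1/k}$, a term of index $j>k$ is at least $j(e^{\lambda(j-k)}/\delta)^{1/j}\ge k\delta^{-1/k}$.

(iii) Using $\Phi\ge1$ and the term $k=1$, we get $1+e^\lambda\theta\le\Psi(\theta)\le21(1+e^\lambda\theta)$. ∎

Note that case (ii) makes the polynomial dependence on $\delta$ unavoidable. Within its range, each further factor $e^{-\gamma/n}$ in the empirical error of CGC improves $\delta^{-1/k}$ to $\delta^{-1/(k+1)}$. By case (iii), order $e^{\gamma/n}$ error-free draws are necessary and sufficient to certify the rate $O(1/n)$.

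For CGC at a fixed temperature, Theorem 1 also gives an inequality with a sharp constant.

**Theorem 6.** *Fix $\gamma\ge0$ and an integer $k\ge1$, and write $\eta=n\widehat L(G_\infty)$. In every problem,*

$$\mathbb E\left[\frac{L(G_\infty)^k\prod_{i=1}^k(n+i)}{(k+\eta e^{\lambda k})\prod_{i=1}^{k-1}(\eta+i)}\right]\le1 .$$

*For each $k$ and $\lambda$, no constant smaller than $1$ works for all $n$. The case $k=1$ implies that, with probability at least $1-\delta$,*

$$L(G_\infty)\le\frac{1+ne^{\gamma/n}\widehat L(G_\infty)}{(n+1)\,\delta}.\tag{7}$$

*Proof.* Apply Theorem 1 with $t=k$ and $g(h)=he^{-\lambda(h-k)}\mathbf 1\{h\ge k\}$. Convexity gives $ke^{\lambda j}\le k-j+je^{\lambda k}$ for $0\le j\le k$, so

$$e^{\lambda h}g^*(h)=\max_{0\le j\le\min\{h,k\}}(h-j+k)e^{\lambda j}\le k+he^{\lambda k}.$$

The denominator in Theorem 1 is therefore at most $Z(k+\eta e^{\lambda k})$. The numerator, multiplied by $\binom{n+k}k$, equals

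$$Z\prod_{i=1}^k(n+i)\int\frac{L^k}{\prod_{i=1}^{k-1}(H+i)}\,d\mathtt Q .$$

By Hölder's inequality with $k$ equal exponents, the integral is at least $L(G_\infty)^k/\prod_{i=1}^{k-1}(\eta+i)$. This proves the inequality, and Markov's inequality gives (7).

For sharpness, use the independent classifiers of Theorem 4 with $p=n^{-1/2}$. As $M\to\infty$, $\eta$ converges almost surely to $npe^{-\lambda}/(1-p+pe^{-\lambda})$. Apply bounded convergence, then let $n\to\infty$ with $k$ and $\lambda$ fixed. The expectation tends to one. ∎

## 4 Discussion

A simple example shows that empirical errors of order $e^{-\gamma/n}/n$ arise naturally. Let $x$ be uniform on $[-1,1]$ with label $\operatorname{sign}(x)$. Let $\mathcal F$ consist of the thresholds $\operatorname{sign}(x-s)$, with $s$ uniform on $[-1,1]$ under $\pi$. The risk of a threshold is $|s|/2$, so

$$\mathbb EN_j=2\int_0^{1/2}\binom njp^j(1-p)^{n-j}\,dp\le\frac2{n+1}.$$

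For every $\gamma\ge n\ln2$,

$$ne^{\gamma/n}\widehat L(G_\infty)\le\frac{\sum_{j\ge1}j2^{1-j}N_j}{N_0}.$$

Fix $\alpha\in(0,1/2)$. The numerator has expectation at most $8/n$. The denominator is at least $\min_i|x_i|$, which is below $\alpha/n$ with probability at most $\alpha$. Hence the ratio is at most $8/\alpha^2$ with probability at least $1-2\alpha$.

On this event, for fixed $\alpha$ and $\delta\le1/20$, the bound (7) is $O(1/n)$ however large $\gamma$ is. In contrast, Corollary 2 shows that for $\gamma\ge n\ln n$ every valid bound for CDP exceeds a positive universal constant, even when the draw makes no training error.

Two observations follow. First, the advantage of CDP reported in [1] comes from the particular bounds compared there, since at that temperature the optimal orders coincide. Second, at low temperature the advantage belongs to CGC. It concerns what each classifier's own empirical error can certify, as all the $G_m$ have the same expected risk. One error-free draw says little about the posterior mass of functions with a few errors, whereas $\widehat L(G_\infty)$ controls that mass.

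Our characterization is for the hard loss and holds up to constant factors in the risk. It therefore does not determine the lower-order terms of the gap $L-\widehat L$. Whether those terms also favor CGC when $\sqrt n\ll\gamma\le n$ is a question we leave open.
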